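# Clustering Consistency for VariScan: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Guha and Baladandayuthapani (2016) asserts that the VariScan posterior recovers the true clustering of a fixed set of covariates as the number of subjects $n$ grows, provided the number of covariates $p$ exceeds a threshold $p_n$. This paper shows that the theorem is false as stated. For every choice of hyperparameters, there is a true model satisfying its hypotheses under which the posterior splits a true cluster for infinitely many $p$, at every large $n$. Two corrected statements are proved by a short entropy argument. Covariates from different true clusters are separated whenever $p>p_n$. The full conclusion holds when $p=o(n^2/\log^2 n)$ and the expected number of true clusters is $o(n/\log n)$.

## 1. Introduction

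In regression problems with many more covariates than subjects, it is often useful to group similar covariates first. The VariScan model of Guha and Baladandayuthapani (2016), hereafter GB, does this with a Poisson-Dirichlet process (PDP) mixture. Its theoretical support is Theorem 4.1 of GB, which makes two assertions about the posterior for large $n$ and all $p>p_n$: *(i) Separation:* covariates from different true clusters are placed in different clusters; and *(ii) Cohesion:* covariates from the same true cluster are placed together.

The aim of this work was a simpler proof of that theorem. **No proof at full strength exists, because assertion (ii) is false** (Theorem 3.2). We give a short proof of (i) at full strength, and of (i) and (ii) together in an explicit range that includes $p\gg n$ (Theorem 3.1). That proof uses one bound on a Kullback–Leibler divergence and two tests on pairs of columns.

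### 1.1. Challenges in cluster detection

The counterexample rests on the following informal picture. VariScan draws all latent vector elements from one discrete distribution, whose atoms we call *nodes*. Placing a new node at a prescribed location costs a power of $p$ in prior probability.

Suppose that an element of a true latent vector lies between two existing nodes at distance $p^{-1/3}$. The model can reproduce it by dividing the cluster between those two nodes. This changes the density by only $O(p^{-2/3})$, which $p$ observations cannot detect, and it is cheaper than creating a node. The posterior therefore divides the cluster while fitting the density well.

### 1.2. Existing Bayesian approaches and limitations

GB describe their proof as an extension of a density consistency theorem of Ghosal, Ghosh and Ramamoorthi (1999). It is deferred to an appendix that was not part of the text available to us, so we address the statement and not its derivation. Jha (2018) states an analogue for mixed data types, which we do not examine.

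Miller and Harrison (2014) show that PDP mixtures are inconsistent for the number of clusters. This does not contradict GB, since very small extra clusters rarely contain a given covariate. Indeed, for a Dirichlet process mixture with a known kernel, a continuous base measure and finitely many true components, Ascolani (2026) proves that the extra clusters hold a vanishing share of the observations. He also notes that Wasserstein convergence of the mixing measure is in general too weak to control clustering. Chandra, Canale and Dunson (2023) study degenerate posterior partitions when the dimension grows and the number of objects is fixed.

Several of our tools are borrowed. Combining tests with Kullback–Leibler bounds goes back to Schwartz (1965), and the use of the divergence from the prior predictive law follows Barron (1998). Comparing exact powers of the sample size in the marginal likelihood is the method of Rousseau and Mengersen (2011) and Ascolani (2026). Obtaining inconsistency from Baire's theorem is due to Freedman (1965).

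Section 2 recalls the model, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

## 2. VariScan Model

Only the covariate model is relevant, since the theorem conditions on the $n\times p$ covariate matrix $X$ alone. We use its stick-breaking form.

**Allocation variables.** The discount parameter has prior $d\sim\frac12\delta_0+\frac12U(0,1)$. Given $d$, let $V_h\sim\text{beta}(1-d,\alpha_1+hd)$ independently, and put $\pi_h=V_h\prod_{l<h}(1-V_l)$. The allocations $c_1,\dots,c_p$ are i.i.d. from $\pi$.

**Latent vectors.** The nested Dirichlet process is $G=\sum_k g_k\delta_{y_k}$. Its weights $g_k$ come from $\text{beta}(1,\alpha_2)$ sticks. Its nodes $y_k$ are i.i.d. $N(\mu_2,\tau_2^2)$, independently of the weights. For subject $i$ and component $h$, draw a label $\kappa_{ih}$ from $g$. Set $\sigma_{ih}=\tau$ with probability $\xi$ and $\sigma_{ih}=\tau_1$ otherwise, where $\xi\sim\text{beta}(\iota_1,\iota_0)$. Then, independently,
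$$x_{ij}\mid c_j=h\ \sim\ N(y_{\kappa_{ih}},\sigma_{ih}^2).$$

**Variances.** The pair $(\tau,\tau_1)$ has an independent prior on $[\tau_*,\infty)^2$, where $\tau_*>0$. We use only the following property: for each $\tau_0\ge\tau_*$ there is a constant $C$ with
$$\Pi(|\tau-\tau_0|\le\epsilon)\ge\epsilon/C\qquad(0<\epsilon\le1).\tag{1}$$
Truncated inverse gamma priors satisfy (1), with or without a constraint that $\tau_1/\tau$ be large.

The hyperparameters $\alpha_1,\alpha_2,\mu_2,\tau_2,\iota_0,\iota_1$ are fixed. We write $\theta$ for all parameters other than the allocations, and $\Pi$ for the model's joint law of $(\theta,c,X)$. Given $\theta$, the columns are i.i.d. with a density $f_\theta$.

## 3. Clustering consistency

**The true model.** The assumptions of GB amount to the following.

- (a) The atom elements $v^{(0)}_{it}$, for $i\le n$ and $t\ge1$, are i.i.d. from a non-atomic, compactly supported distribution $G_0$.
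- (b) The true allocations $c^{(0)}_j$ are i.i.d. from a probability vector $w=(w_1,w_2,\dots)$.
- (c) Given these, the $x_{ij}$ are independent $N(v^{(0)}_{i c_j^{(0)}},\tau_0^2)$, where $\tau_0\ge\tau_*$.

GB place no condition on $w$. It may depend on $n$ and may be random. As in their simulations, we take the allocations to be independent of the atoms. Let $q_0$ be the number of distinct values among $c^{(0)}_1,\dots,c^{(0)}_p$.

Let $\mathbb P$ be the law obtained by drawing the data from the true model and then drawing $(\theta,c)$ from the posterior. Thus $\mathbb P(B)$ is the expected posterior probability of $B$. For a fixed set $\mathcal L$ of at least two covariates, $\varkappa_{\mathcal L}(c)=1$ means that $c$ and $c^{(0)}$ induce the same partition of $\mathcal L$. Read as convergence in probability, Theorem 4.1 of GB asserts that some increasing sequence $p_n$ satisfies
$$\lim_{n\to\infty}\ \sup_{p>p_n}\ \mathbb P\bigl(\varkappa_{\mathcal L}(c)<1\bigr)=0.\tag{2}$$
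Almost sure versions, including those in which $p_n$ depends on the atoms, imply (2) by Fatou's lemma.

**Theorem 3.1.** *Assume (a)–(c), and fix $\mathcal L$.*

1. *There is an increasing sequence $p_n$ such that*
$$\lim_{n\to\infty}\ \sup_{p>p_n}\ \mathbb P\bigl(c_j=c_{j'}\text{ and }c^{(0)}_j\ne c^{(0)}_{j'}\text{ for some }j,j'\in\mathcal L\bigr)=0.$$
2. *If $n\to\infty$ with $p=o(n^2/\log^2n)$ and $Eq_0=o(n/\log n)$, then $\Pi(\varkappa_{\mathcal L}(c)=1\mid X)\to1$ in probability.*

See Section A of the Appendix for a proof. In Part 2, the condition on $q_0$ follows from the condition on $p$ whenever $Eq_0=O(\sqrt p)$. This covers true partitions generated by a PDP with discount at most $1/2$. The next theorem shows that the conclusion of Part 2 does not extend to all large $p$.

**Theorem 3.2.** *Fix any hyperparameters and any $\tau_0\ge\tau_*$. There are an integer $n_0$, a non-atomic distribution $G_0$ on $[0,1]$, and a non-random probability vector $w$, none depending on $n$ or $p$, such that*
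$$\limsup_{p\to\infty}\ \mathbb P\bigl(c^{(0)}_1=c^{(0)}_2,\ c_1\ne c_2\bigr)\ge\frac1{10}\qquad\text{for every }n\ge n_0.$$
*Consequently, (2) fails for every sequence $p_n$ and every $\mathcal L$.*

See Section B of the Appendix for a proof. The last sentence of the theorem follows from exchangeability of the columns.

## 4. Conclusions

VariScan separates distinct true clusters in the regime considered by GB. It also keeps true clusters intact in the range of Theorem 3.1, Part 2, but under (a)–(c) no lower bound on $p$ can guarantee this.

The counterexample comes from a category argument, and its $n_0$ is very large, so it says nothing against the empirical findings of GB. We do not know whether (2) holds under further assumptions, such as finitely many true clusters. We also do not know whether the range in Part 2 can be enlarged.

## Appendix

Throughout, $Z$ is standard normal and $\mathcal I$ denotes an indicator. The constant $C$ may change from line to line.

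### A. Proof of Theorem 3.1

In this section $n,p\ge2$, and constants do not depend on $n$, $p$ or $w$. Let $\mathcal D$ be the Kullback–Leibler divergence of the true law of $X$ from its law under $\Pi$.

**Lemma A.1.** *Put $\epsilon_T=\mathbb P(c_1^{(0)}>T)$. For all integers $K\ge1$ and $1\le T\le\infty$,*
$$\mathcal D\le C\bigl\{np(K^{-2}+\epsilon_T)+(K+E\min(q_0,T))\log(npK)\bigr\}.$$

*Proof.* Consider a partition of $m$ objects into $q$ blocks, $a_j$ of them of size $j$. By the Ewens (1972) formula, a Dirichlet process with mass $\alpha$ produces these block sizes with probability
$$\frac{m!}{\alpha(\alpha+1)\cdots(\alpha+m-1)}\prod_j\frac{\alpha^{a_j}}{j^{a_j}a_j!}\ \ge\ (em)^{-\alpha}(\alpha/m)^q.$$
Every exchangeable partition is uniform given its block sizes. Its likelihood ratio to the Dirichlet process partition is therefore at most $(em)^\alpha(m/\alpha)^q$.

We build surrogate model parameters from the true ones. Partition the columns by the values of $\min(c_j^{(0)},T)$, which gives $q\le\min(q_0,T)$ blocks. Cut an interval containing the support of $G_0$ into $K$ equal pieces. In each piece draw one point from $N(\mu_2,\tau_2^2)$ conditioned on that piece. Give block $t$ the latent vector obtained by rounding each $v_{it}^{(0)}$ to the point in its piece. Use the standard deviation $\tau$ for all $nq$ elements, and draw $(\tau,\tau_1)$ from the prior conditioned on $|\tau-\tau_0|\le1/(np)$.

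The likelihood ratio of the surrogates to their prior is a product of five factors. Their logarithms are at most:

- $Cq\log p$ for the column partition, by the first paragraph and $\Pi(d=0)=1/2$;
- $CK\log(np)$ for the ties among the $nq$ latent elements, which form an exchangeable partition with at most $K$ blocks;
- $K\log(CK)$ for the distinct values, since each piece has normal probability at least $1/(CK)$;
- $C\log(np)$ for the variance indicators, since $E\xi^{nq}\ge(np)^{-\iota_0}/C$;
- $C\log(np)$ for $(\tau,\tau_1)$, by (1).

Given the true and surrogate parameters, the two laws of $X$ are Gaussian. Their expected divergence is at most $C+Cnp(K^{-2}+\epsilon_T)$. By the chain rule and convexity of the divergence, $\mathcal D$ is at most the sum of the expectations of these six terms. ∎

The laws $\mathbb P$ and $\Pi$ share the conditional law of $(\theta,c)$ given $X$, so their divergence on $(\theta,c,X)$ is also $\mathcal D$. The Donsker–Varadhan inequality, a consequence of Jensen's inequality, gives for every bounded $F(\theta,c,X)$
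$$E_{\mathbb P}F\le\mathcal D+\log E_\Pi e^F.\tag{3}$$

**False merges.** Let $\Delta$ have the true law of $x_{11}-x_{12}$ given $c_1^{(0)}\ne c_2^{(0)}$. It is the sum of a $N(0,2\tau_0^2)$ variable and an independent, bounded, non-degenerate variable. Choose $a>0$ with $2\tau_0^2<a^2<E\Delta^2$, and set
$$H(x)=\min(x^2,R^2)-a^2-\frac{R^2\,\mathcal I(|x|>R)}{P(a|Z|>R)}.$$
Then $EH(\sigma Z)\le0$ for every $\sigma$. For $\sigma\le a$ the second term offsets the first, and for $\sigma>a$ the third does. On the other hand, $a^2>2\tau_0^2$ gives $EH(\Delta)\to E\Delta^2-a^2>0$ as $R\to\infty$. Fix $R$ so that $2\beta:=EH(\Delta)>0$.

For $j\le p/2$, let $B_j$ be the event that $c_{2j-1}=c_{2j}$ and $n^{-1}\sum_iH(x_{i,2j-1}-x_{i,2j})>\beta$. Under $\Pi$, given $(\theta,c)$, these events are independent. Differences within a cluster are centred normal, so by Hoeffding's inequality each event has probability at most $e^{-\gamma n}$, for a constant $\gamma>0$.

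Take $F=\gamma n\sum_j\mathcal I(B_j)$ in (3), so that $E_\Pi e^F\le2^{\lfloor p/2\rfloor}$. By exchangeability, $\gamma n\,\mathbb P(B_1)\le\mathcal D/\lfloor p/2\rfloor+\log2$. Hoeffding's inequality under the true model now yields
$$\mathbb P\bigl(c_1=c_2,\ c_1^{(0)}\ne c_2^{(0)}\bigr)\le \mathbb P(B_1)+e^{-n/C}\le\frac Cn\Bigl(1+\frac{\mathcal D}p\Bigr).\tag{4}$$

**False splits.** Let $S$ be the average over $i\le n/2$ of
$$(\tanh x_{2i-1,1}-\tanh x_{2i,1})(\tanh x_{2i-1,2}-\tanh x_{2i,2}).$$
Under the true model, given $c_1^{(0)}=c_2^{(0)}$, the terms are i.i.d. with mean $2\beta'$. Here $\beta'$ is the variance under $G_0$ of the strictly increasing function $v\mapsto E\tanh(v+\tau_0Z)$, so $\beta'>0$.

Under $\Pi$, given $c_1\ne c_2$ and $(G,\xi,\tau,\tau_1)$, the terms are i.i.d. with mean zero. Hence $B=\{c_1\ne c_2,\ S>\beta'\}$ has $\Pi(B)\le e^{-\gamma'n}$ for a constant $\gamma'>0$. Taking $F=\gamma'n\,\mathcal I(B)$ in (3) gives
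$$\mathbb P\bigl(c_1\ne c_2,\ c_1^{(0)}=c_2^{(0)}\bigr)\le \mathbb P(B)+e^{-n/C}\le\frac Cn(1+\mathcal D).\tag{5}$$

**Completion of the proof.** For Part 1, apply Lemma A.1 with $K=n$ and a finite $T=T_n$ such that $\epsilon_T\le1/n$. Then $\mathcal D\le Cp$ for all $p$ beyond some $p_n$, which may be taken increasing. So (4) is $O(1/n)$.

For Part 2, take $T=\infty$ and $\sqrt p\ll K\ll n/\log n$. Then $\mathcal D=o(n)$, so (4) and (5) both tend to zero. In each case, sum over the pairs in $\mathcal L$. ∎

### B. Proof of Theorem 3.2

#### B.1. Three lemmas

For a bounded function $\psi$, write $\psi_\sigma(y)=E\psi(y+\sigma Z)$.

**Lemma B.1.** *Let $\mathcal U\subset\mathbb R$ be finite. There are a finite-dimensional space $\mathcal H$ of bounded functions and a constant $C$ with the following property. For any $\sigma_0,\sigma_1,\sigma_2\in[\tau_*,10\tau_0]$ and any $a_u,b_u\in[0,1]$, some $\psi\in\mathcal H$ with $\|\psi\|_\infty\le C$ satisfies*
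$$\psi_\sigma(u)=a_u,\qquad\psi_\sigma'(u)=b_u\qquad(u\in\mathcal U,\ \sigma\in\{\sigma_0,\sigma_1,\sigma_2\}).$$

*Proof.* Regard $\psi_\sigma(u)$ and $\psi'_\sigma(u)$ as functions of $\sigma^2$. It suffices to prescribe their divided differences of orders $0,1,2$ at $\sigma_0^2,\sigma_1^2,\sigma_2^2$, those of positive order being zero. These $6|\mathcal U|$ linear functionals of $\psi$ depend continuously on the triple, including where its entries coincide.

By the heat equation, their kernels span the same space as the derivatives of order less than $2\mu$ of the $N(u,\sigma^2)$ densities, where $\mu$ is the multiplicity of $\sigma$ in the triple. These $6|\mathcal U|$ functions are linearly independent, as their decay at $+\infty$ shows. So for each triple there are $6|\mathcal U|$ bounded functions on which the functionals have an invertible matrix. The inverse stays bounded near that triple, and compactness finishes the proof. ∎

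**Lemma B.2.** *Let $M_1,M_2,\dots$ be bounded i.i.d. random vectors, independent of $(d,\pi)$. For $0<\epsilon<1$ and $\delta,\nu>0$, consider the event that*

- *$|\sum_h\pi_hM_h|\le\delta$, and*
- *some $l+1$ components have weight at least $\epsilon$, and $l$ of their vectors span a parallelepiped of $l$-volume at least $\nu$.*

*Its probability is at most $C\epsilon^{-C}\delta^l/\nu$, where $C$ depends only on $l$ and $\alpha_1$.*

*Proof.* Condition on $d$. The law of $\pi$ is invariant under size-biased permutation (Pitman, 1996), and hence so is that of the sequence $(\pi_h,M_h)$. On the event, this permutation puts the $l$ components first with probability at least $\epsilon^l$. At the cost of a factor $\epsilon^{-l}$, we may therefore assume that they are $1,\dots,l$. Then $\rho=1-\sum_{h\le l}\pi_h\ge\epsilon$.

Put $\beta_h=\pi_h/\rho$. We have $\sum_h\pi_hM_h=\rho(\sum_{h\le l}\beta_hM_h+\Xi)$, where $(M_1,\dots,M_l,\Xi)$ is independent of $\beta=(\beta_1,\dots,\beta_l)$. Given the former, $\beta$ is confined to a set of volume at most $C(\delta/\epsilon)^l/\nu$.

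On the event, $V_1,\dots,V_l$ lie in $[\epsilon,1-\epsilon]$, where their joint density is at most $C\epsilon^{-C}$ uniformly in $d$. The change of variables $V_h=\beta_h/(1+\beta_h+\dots+\beta_l)$ has bounded Jacobian. So the density of $\beta$ obeys the same bound there. ∎

**Lemma B.3.** *Fix $\gamma>0$ and $J\ge1$, and put $r=J(2J+1)+1$. Let $y_1,\dots,y_r$ be i.i.d. $N(\mu_2,\tau_2^2)$. For constants $b_{jk}\ge q>0$, the vector $\bigl(\sum_{k\le r}b_{jk}\cos(j\gamma y_k)\bigr)_{j\le J}$ has a density bounded by $Cq^{-J}$, with $C$ independent of $q$ and the $b_{jk}$.*

*Proof.* We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2): if $\varphi$ is real and smooth, $l\ge2$, and $|\varphi^{(l)}|\ge A$ on $[a,b]$, then for smooth $f$,
$$\Bigl|\int_a^be^{\mathrm i\varphi}f\Bigr|\le C_lA^{-1/l}\Bigl(|f(b)|+\int_a^b|f'|\Bigr).$$

Let $\varphi(y)=\sum_{j\le J}z_j\cos(j\gamma y)$ with $z\ne0$. Then $\varphi''$ is a nonzero solution of a linear differential equation of order $2J$, so $\varphi'',\dots,\varphi^{(2J+1)}$ have no common zero. By compactness and periodicity, the line splits into intervals of a fixed length, on each of which one of these derivatives has modulus at least $|z|/C$. Summing over the intervals, with $f$ the normal density, gives $|Ee^{\mathrm i\varphi(y_1)}|\le C(1+|z|)^{-1/(2J+1)}$.

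The characteristic function of the vector at $\lambda\in\mathbb R^J$ is therefore bounded by $C(1+q|\lambda|)^{-r/(2J+1)}$. The integral of this bound is at most $Cq^{-J}$, and Fourier inversion applies. ∎

#### B.2. Reduction to finitely many true clusters

Put $J=\lceil20\alpha_1\rceil+30$, $r=J(2J+1)+1$ and $n_0=8000r$.

Let $\mathcal S$ be the space of pairs $(G_0,w)$, where $G_0$ is any distribution on $[0,1]$ and $w_1\ge0.9$. With the weak and $\ell^1$ topologies, it is completely metrizable. Define $\phi_{np}(G_0,w)=\mathbb P(c_1=c_2)$. This function is continuous, because the expectation of a bounded function of $X$ is continuous in the matrix of Gaussian means.

**Proposition B.4.** *Let $n\ge n_0$, and let $O\subset\mathcal S$ be open and nonempty. For all large $p$, some point of $O$ has $\phi_{np}<0.71$.*

This implies Theorem 3.2. The sets $\bigcup_{p>l}\{\phi_{np}<0.71\}$, for $n\ge n_0$ and $l\ge1$, are open and dense. The pairs with non-atomic $G_0$ form a dense $G_\delta$. By Baire's theorem, some pair lies in all these sets. It has $\mathbb P(c_1^{(0)}=c_2^{(0)})\ge w_1^2\ge0.81$, and $0.81-0.71=0.1$.

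#### B.3. Proof of Proposition B.4

Fix $n$ and $O$. For a large integer $K\ge2\alpha_1+4$, put
$$T=K^4,\qquad m=4K^2+2,\qquad s=p^{-1/3},\qquad\delta=p^{-1/2}\log p,\qquad\eta=p^{-1/2+1/(2K)}.$$
Thus $s^2\ll\delta\ll\eta\ll s$. Limits are now taken as $p\to\infty$, and constants may depend on $n$, $O$ and $K$. An event is *negligible* if its probability decays faster than every power of $p$.

**Step 1: A family of true models.** For all large $K$, we can choose a set $\mathcal U$ of $K$ rationals in $[0,1)$ and a small open ball $W$ of probability vectors on $\{1,\dots,T\}$ with two properties. The coordinates of $w\in W$ are bounded away from zero. Also, $(G_0,w)\in O$ whenever $w\in W$ and $G_0$ is close enough to the uniform law on $\mathcal U$.

Let $G_0$ be the law of $U+sY$, where $U$ is uniform on $\mathcal U$. Independently, and with probability $1/3$ each, $Y$ is $0$, is $1$, or is *free*, meaning uniform on $(0.4,0.6)$. Draw $w$ uniformly from $W$. It suffices to show that the average of $\phi_{np}(G_0,w)$ is eventually below $0.71$.

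Write $v^{(0)}_{it}=U_{it}+sY_{it}$, and call the $2K$ points of $\mathcal U+\{0,s\}$ *grid points*. The *pattern* records every $U_{it}$, and whether each $Y_{it}$ is $0$, $1$ or free. There are finitely many patterns, and their law does not depend on $p$. Call a pattern *good* if:

- (P1) $U_{11},\dots,U_{n1}$ are distinct, and $I=\{i:Y_{i1}\text{ is free}\}$ has at least $n/4$ elements;
- (P2) the $T$ vectors $(U_{it})_{2\le i\le10}$ are distinct, and so are the $T$ vectors $(U_{it})_{11\le i\le19}$;
- (P3) each grid point equals $v^{(0)}_{1t}$ for at least $m$ indices $t$.

These conditions fail with probability at most $n^2/K+e^{-n/72}$, $1/K$ and $O(K^{-2})$, respectively. The last bound is Chebyshev's inequality for $2K$ binomial variables of mean $K^3/3$. Fix $K$ so large that the pattern is good with probability at least $0.995$.

Now fix a good pattern. The remaining true parameters, $\omega=(w,\text{the free }Y_{it})$, are uniform on a set $\Omega$ that does not depend on $p$. Write $f_\omega$ for the true column density and $E_\omega$ for the corresponding expectation. We must prove
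$$\limsup_{p\to\infty}\int_\Omega E_\omega\Pi(c_1=c_2\mid X)\,d\omega\le0.7,\tag{6}$$
where $d\omega$ is the uniform probability.

**Step 2: A lower bound on the marginal likelihood.** A *corner* of atom $t$ is a vector $(U_{it}+se_i)_{i\le n}$, where $e\in\{0,1\}^n$ agrees with $(Y_{it})_i$ at the non-free coordinates. Let $R$ be the total number of corners.

A probability vector $\lambda$ on the corners determines a parameter $\omega(\lambda)$: atom $t$ receives the total weight and the weighted mean of its corners. Let $\lambda$ be uniform on $\{\omega(\lambda)\in\Omega\}$, and let $\Lambda$ be the law of $\omega(\lambda)$. This law does not depend on $p$. It has a positive density on $\Omega$, because $\lambda\mapsto(w_t,w_tY_{it})$ is linear and independent rounding of the free coordinates gives every $\omega$ a strictly positive preimage.

Let $f_\lambda$ be the mixture over the corners with weights $\lambda$ and variance $\tau_0^2$. The first-order terms cancel in Taylor's formula, so
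$$|f_\lambda(x)-f_{\omega(\lambda)}(x)|\le Cs^2e^{C|x|}f_{\omega(\lambda)}(x).$$
The squared Hellinger distance between these densities is thus $O(s^4)=o(1/p)$.

Impose the following requirements on $\theta$.

- The nodes $y_1,\dots,y_{2K}$ lie within $p^{-1/2}/\log p$ of the respective grid points. This has probability $p^{-K+o(1)}$.
- The labels of the first $R$ components spell out the corners, and all their elements use $\tau$. This has constant positive probability.
- $|\tau-\tau_0|\le1/p$. This has probability at least $1/(Cp)$.
- $d=0$ and $\rho:=1-\sum_{h\le R}\pi_h\le p^{-2}$.

These requirements concern independent parts of the prior. When $d=0$, the density of $(\pi_1,\dots,\pi_R)$ is at least $\alpha_1^R\rho^{\alpha_1-1}$. So on the last event, the law of $\lambda=(\pi_h/(1-\rho))_{h\le R}$ dominates $p^{-2\alpha_1}/C$ times the uniform law above.

The prior therefore dominates $p^{-K-2\alpha_1-1+o(1)}$ times a probability law under which all the requirements hold and $\omega(\lambda)\sim\Lambda$. Under that law, convexity shows that the squared Hellinger distance from $f_\theta$ to $f_\lambda$ is $o(1/p)$. Samples of size $p$ from $f_\theta$ and $f_{\omega(\lambda)}$ are then uniformly $o(1)$ apart in total variation. Hence, for any events $B$ concerning $(\theta,c,X)$,
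$$\int E_\omega\Pi(B\mid X)\,\Lambda(d\omega)\le p^{K+2\alpha_1+1+o(1)}\,\Pi(B)+o(1).\tag{7}$$

**Step 3: Reduction to a prior probability.** Steps 4–7 introduce a finite list of test functions of a column. They do not depend on $\theta$ or $\omega$, and their number and sup norms are bounded in $p$. Say that $\theta$ *fits* if, for some $\omega\in\Omega$, the means of every test under $f_\theta$ and $f_\omega$ differ by less than $2\delta$. We shall prove
$$\Pi\bigl(\theta\text{ fits},\ \max_h\pi_h\ge0.7\bigr)\le p^{-K-2\alpha_1-2+o(1)}.\tag{8}$$

To see that (8) implies (6), let $A$ be the event that, for some $\omega$, all empirical test means differ by less than $\delta$ from those under $f_\omega$. Let $S$ be the fraction of indices $j\le p/2$ with $c_{2j-1}=c_{2j}$. Given $\theta$, the mean of $S$ is $\sum_h\pi_h^2\le\max_h\pi_h$. By Hoeffding's inequality, $B=A\cap\{S>0.7+\delta\}$ is contained in the event of (8), up to a $\Pi$-negligible event. Also, the complement of $A$ is negligible under every $f_\omega$.

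By (7) and (8), $E_\omega\Pi(S>0.7+\delta\mid X)$ tends to zero in $\Lambda$-measure, and hence in uniform measure. By exchangeability, $E_\omega\Pi(c_1=c_2\mid X)$ is the expected posterior mean of $S$. This gives (6).

It remains to prove (8). From now on $\theta$ fits, with witness $\omega$.

**Step 4: Discarding irregular components.** Put $k_*=\lceil\log^2p\rceil$. Call component $h$ *regular* if $\kappa_{ih}\le k_*$ and $\sigma_{ih}\le10\tau_0$ for all $i$.

The components with a label above $k_*$ have expected total weight at most $n(\alpha_2/(1+\alpha_2))^{k_*}$. Outside a negligible event, their weight is at most $1/p$.

For the variances, use the tests $\mathcal I(|x_i|>1+\tau_0\sqrt{\log p})$. Their true means are $O(p^{-1/2})$. Under any normal law with standard deviation above $10\tau_0$, their means are at least $p^{-1/200+o(1)}$. So, outside a negligible event, the irregular components have total weight at most $\delta p^{1/200+o(1)}=o(s)$.

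**Step 5: Every grid point has a nearby node.** Fix a grid point $b$. By (P3), there is a set $\mathcal T$ of $m$ atoms with $v^{(0)}_{1t}=b$.

For $t\in\mathcal T$, let $\ell_t$ be the product over rows $i=2,\dots,10$ of functions of $x_i$ from Lemma B.1, with values $\mathcal I(u=U_{it})$ and slopes zero at $\sigma=\tau_0$. By (P2), the mean of $\ell_t$ under true atom $t'$ is $\mathcal I(t=t')+O(s^2)$. Define $\tilde\ell_t$ in the same way from rows $11,\dots,19$.

Let $a_h,\tilde a_h\in\mathbb R^m$ and $\zeta_h\in\mathbb R$ be the means of $(\ell_t)_{t\in\mathcal T}$, $(\tilde\ell_t)_{t\in\mathcal T}$ and $\operatorname{sign}(x_1-b)$ under model component $h$. The tests $\ell_t\tilde\ell_{t'}$ and $\operatorname{sign}(x_1-b)\,\ell_t$ give
$$\sum_h\pi_ha_h\tilde a_h^{\top}=\operatorname{diag}(w_t)_{t\in\mathcal T}+O(\delta),\qquad\sum_h\pi_h\zeta_ha_h=O(\delta).\tag{9}$$

Condition on $(G,\xi,\tau,\tau_1)$. The triples $(a_h,\tilde a_h,\zeta_h)$ are then bounded, i.i.d. and independent of $(d,\pi)$. Moreover, $a_h$ is independent of $\tilde a_h$.

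Call $h$ *heavy* if $\pi_h\ge\epsilon:=(\log p)^{-3}$. The other components have $\sum\pi_h^2\le\epsilon$. By Hoeffding's inequality, outside a negligible event, their contribution to the first sum in (9) is within $(\log p)^{-1/2}$ of a multiple of $(Ea_1)(E\tilde a_1)^\top$.

Multiply that identity on the left by a unit vector $e$ orthogonal to $Ea_1$. Since the $w_t$ are bounded away from zero, some heavy $h$ has $|e\cdot a_h|\ge1/C$. Choosing $e$ also orthogonal to the vectors already found, we obtain $m-1$ heavy components, each with $a_h$ at distance at least $1/C$ from the span of its predecessors. They are regular, by Step 4.

Suppose that no node $y_k$ with $k\le k_*$ is within $\eta$ of $b$. Then $|\zeta_h|\ge\eta/C$ for these components, so the first $m-2$ of the vectors $M_h=\zeta_ha_h$ span a volume of at least $(\eta/C)^{m-2}$. By Lemma B.2 and the second identity in (9), this case has prior probability at most
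$$p^{o(1)}(\delta/\eta)^{m-2}=p^{-2K+o(1)},$$
which is within the bound (8).

We may thus assume that each grid point $b$ has a *pinned* index $k_b\le k_*$ with $|y_{k_b}-b|\le\eta$. These indices are distinct, since $\eta\ll s$.

**Step 6: A large component requires many further nodes.** Define the load of node $k$ by
$$Q_k=\sum_{i\le n}\ \sum_{h\text{ regular}}\pi_h\,\mathcal I(\kappa_{ih}=k).$$
Call $k\le k_*$ *extra* if it is not pinned and $Q_k\ge p^{-2/5}$. The nodes that are neither pinned nor extra have total load at most $k_*p^{-2/5}=o(s)$. We claim that $\max_h\pi_h\ge0.7$ forces at least $r$ extra nodes.

For $j\in I$, take $\psi^{j}\in\mathcal H$ from Lemma B.1 with values zero and slopes $\mathcal I(u=U_{j1})$. Impose these conditions at $\tau_0$ and at whichever of $\tau,\tau_1$ are at most $10\tau_0$. Although $\psi^j$ depends on $\theta$, it is a bounded combination of a fixed basis of $\mathcal H$. We include that basis, applied to each row, among the tests.

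Define two matrices indexed by $I\times I$:
$$\Theta^{(0)}_{ij}=\sum_tw_tY_{it}\,\mathcal I(U_{it}=U_{j1}),\qquad\Theta_{ij}=\sum_h\pi_h\,\mathcal I(\kappa_{ih}=k_{U_{j1}+s}).$$
By Taylor's formula, the true mean of $\psi^j(x_i)$ is $s\Theta^{(0)}_{ij}+O(s^2)$. Its mean under $f_\theta$ is $s\Theta_{ij}+\Gamma_{ij}+o(s)$, where $\Gamma_{ij}$ is the contribution of regular components with an extra node in row $i$. Hence
$$\Gamma/s=\Theta^{(0)}-\Theta+o(1).$$

Each extra node contributes to $\Gamma$ a matrix of rank at most one for each of the two variances. So the number of extra nodes is at least $\frac12\operatorname{rank}\Gamma$.

Since $w_1\ge0.9$ and $Y_{i1}\in(0.4,0.6)$, we have $\Theta^{(0)}_{ii}\in[0.36,0.64]$. A component of weight at least $0.7$ forces $\Theta_{ii}\notin(0.3,0.7)$. The diagonal entries of $\Theta^{(0)}-\Theta$ thus have modulus at least $0.06$. Both matrices are nonnegative, with row sums at most one by (P1), so $\|\Theta^{(0)}-\Theta\|_F^2\le2|I|$.

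The sum $\sum_i|\Gamma_{ii}|$ is at most the sum of the singular values of $\Gamma$. By the Cauchy–Schwarz inequality, for large $p$,
$$\operatorname{rank}\Gamma\ge\frac{(\sum_i|\Gamma_{ii}|)^2}{\|\Gamma\|_F^2}\ge\Bigl(\frac{0.06^2}{2}-o(1)\Bigr)|I|\ge\frac{|I|}{1000}\ge\frac n{4000}\ge2r.$$
This proves the claim.

**Step 7: The further nodes are improbable.** Since $\mathcal U$ is rational, there is $\gamma>0$ with $\cos(\gamma u)=1$ for all $u\in\mathcal U$. The final tests are $\sum_i\cos(j\gamma x_i)$, for $j\le J$. Whatever $\omega$ is, their true means are $ne^{-j^2\gamma^2\tau_0^2/2}+O(s^2)$. Therefore
$$\sum_kb_{jk}\cos(j\gamma y_k)=ne^{-j^2\gamma^2\tau_0^2/2}+O(\delta)\qquad(j\le J),\tag{10}$$
where
$$b_{jk}=\sum_{i,h}\pi_h\,\mathcal I(\kappa_{ih}=k)\,e^{-j^2\gamma^2\sigma_{ih}^2/2}\ \ge\ Q_k/C.$$

Condition on all of $\theta$ except the node locations. This fixes the $Q_k$ and $b_{jk}$, and leaves the $y_k$ i.i.d. normal. There are at most $k_*^{2K+r}=p^{o(1)}$ ways to choose the $2K$ pinned indices and $r$ other indices with $Q_k\ge p^{-2/5}$.

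For each choice, the pinned nodes fall within $\eta$ of their grid points with probability at most $C\eta^{2K}$. Given all nodes except the $r$ chosen ones, Lemma B.3 bounds the probability of (10) by $C(\delta p^{2/5})^J$. The total is at most
$$p^{o(1)}\,\eta^{2K}(\delta p^{2/5})^J=p^{-K+1-J/10+o(1)}\le p^{-K-2\alpha_1-2+o(1)}.$$
This proves (8), and with it Proposition B.4 and Theorem 3.2. ∎
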